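# Testing the fit of relational models whose subsets are selected from the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The goodness-of-fit tests of Klimova and Rudas apply to a relational model whose subsets of cells are fixed in advance. This paper determines how large the sample has to be when the subsets may be chosen after seeing the data. Consider $I$ cells, $J$ subsets and $K=I-J\ge1$ degrees of freedom, and let $L=IJ/K$. Provided that $L$ exceeds a constant multiple of $\log I$, every distribution on the cells is within divergence $2^{-cL}$ of a relational model with $K$ degrees of freedom, where $c>0$ is an absolute constant. For sample sizes of smaller order than $2^{cL}$, the Bregman statistic of the best fitting model is therefore nearly zero for every data set, and no test can reject all these models with probability appreciably above its level. For $K=1$, this bound is exponential in the square of the number of cells. The order of the exponent is optimal: if the logarithms of the unnormalized cell parameters are independent and uniform on $[0,1]$, and $I\to\infty$, then $I^84^L$ observations suffice to reject all the models. For such parameters, the threshold is $4^{(1+o(1))L}$ when $K=o(I/\log I)$, and also when $\log I\ll J\ll I$.

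## 1 Introduction

A relational model (Klimova, Rudas and Dobra, 2012) on a sample space with $I$ cells assumes that
$$
\log\delta=\mathbf A'\theta ,
$$
where $\delta$ is the vector of cell probabilities under multinomial sampling, or of intensities under Poisson sampling. The design $\mathbf A$ is a $J\times I$ matrix of zeros and ones, of rank $J$ and without zero columns. Its rows indicate subsets of cells, and they span the design space $V(\mathbf A)$. The model has $K=I-J$ degrees of freedom, and it has the overall effect if $\mathbf 1\in V(\mathbf A)$. Throughout, $K\ge1$ and
$$
L=IJ/K .
$$

Klimova and Rudas (2016, Theorems 5.3 and 5.4) showed that, when a fixed relational model holds, the Pearson and the Bregman (likelihood ratio) statistics are asymptotically $\chi^2_K$. The limit is taken as the sample size, or the smallest intensity, tends to infinity. Estimation and testing in these models were studied further by Forcina (2017).

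What sets relational models apart is that any subsets are admitted. It is thus natural to ask whether these results extend from one design to all designs at once, and in particular to the design that fits best. A given sample space has finitely many designs, so such an extension is available in the limit. The present paper gives a lower bound on the sample size at which it can take effect. When $L$ is at least a sufficiently large multiple of $\log I$, the bound is $2^{cL}$, and it applies to every distribution and every test.

Section 2 explains the problem informally. Section 3 defines the statistic of the best fitting model and reduces its study to an approximation problem.

Section 4 solves that problem up to a constant factor in the exponent. Every vector in $[-1,1]^n$ is shown to be within $O(2^{-c_0n(n-k)/k})$ of a subspace of codimension $k$ spanned by 0–1 vectors, with $c_0>0$ absolute. Section 5 derives the lower bound on the sample size.

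Section 6 shows that the order of the exponent cannot be improved. For log-uniformly distributed parameters, it also finds the exact constant in two ranges of $K$. The lemmas are proved in the Appendix.

The closest earlier work on the approximation problem concerns subset sums. Moulton (2001), Develin (2001) and Mills (2006) asked when a set of integers consists of subset sums of a smaller set, mainly for geometric progressions and powers. Lueker (1998) showed that subset sums of random numbers approximate given targets with an error exponentially small in the number of summands. Binary expansion gives an accuracy of the same order for arbitrary vectors. For codimension one, the exponent obtained here is quadratic instead of linear in the dimension, and no randomness is assumed. This result and its statistical consequences appear to be new.

Several of the tools are borrowed. Lemma 4.3 rests on the pigeonhole argument of Dirichlet and Siegel. Fourier inversion was used to find binary solutions of linear systems by Kuperberg, Lovett and Peled (2017) and Hoberg and Rothvoss (2019), among others. Here it is combined with a counting argument of Odlyzko (1988). The use of Hadamard matrices was suggested by the ill-conditioned 0–1 matrices of Alon and Vũ (1997). Lemma 6.1 uses the pairwise independence of modular subset sums, as in Impagliazzo and Naor (1996).

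## 2 On the relevance of subset selection

The subsets of a relational model are meant to express a substantive hypothesis. In applications they may also be suggested by the table itself, for instance by grouping cells with similar residuals. The topological models of Hauser (1978) already allow this, and overlapping subsets allow much more. A good fit then says little unless some tables could not have been fitted. The same concern motivates the measures of restrictiveness studied by Fudenberg, Gao and You (2026).

The number of degrees of freedom accounts for the $J$ estimated parameters, but not for the $IJ$ binary entries of the design. Heuristically, satisfying one constraint to within sampling error takes about $\frac12\log_2N$ binary choices, where $N$ is the sample size. This suggests that the design can absorb all $K$ constraints as long as $N<4^{L}$.

Counting the designs justifies only one half of this heuristic, namely that much larger samples can reject all the models. It does not exclude that the design spaces leave wide gaps. A table with special arithmetic structure might lie in such a gap and be rejected at a far smaller sample size. The main result shows that, up to a constant factor in the exponent, no such table exists.

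None of this affects the test of a model specified in advance. The results are existence statements: no efficient search over designs is provided, and the absolute constants have not been optimized.

## 3 The best fitting relational model

As an example, take any $10\times10$ table with counts between 50 and 5000. Divide $[\log50,\log5000]$ into 256 equal intervals, and round each log-count to the midpoint of its interval. The eight binary digits of the interval number define eight subsets of cells. With the overall effect, they reproduce every log-count to within $0.009$, and each cell contributes less than $0.41$ to the Bregman statistic. Every such table is therefore fitted by a relational model with a statistic below 41 on 91 degrees of freedom. The later sections show that far more can be achieved when $K$ is small compared to $I$.

For $y\ge0$ and $\lambda>0$, the Bregman and Pearson statistics are
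$$
B(y,\lambda)=2\sum_i\{y_i\log(y_i/\lambda_i)-y_i+\lambda_i\},\qquad X^2(y,\lambda)=\sum_i(y_i-\lambda_i)^2/\lambda_i .
$$
Let $B_{\mathbf A}(y)$ be the infimum of $B(y,\lambda)$ over the expected frequencies allowed by the model. For intensities, these satisfy $\log\lambda\in V(\mathbf A)$. For probabilities, they are $\lambda=Np$, where $N=\mathbf 1'y$ and $p$ is a probability vector with $\log p\in V(\mathbf A)$. When the maximum likelihood estimate (MLE) exists, $B_{\mathbf A}(y)$ is the usual Bregman statistic. Put
$$
B^*(y)=\min_{\mathbf A}B_{\mathbf A}(y),
$$
where the minimum is over all designs with $K$ degrees of freedom.

Let $\mathcal H$ be the hypothesis that at least one of these models holds. A test of $\mathcal H$ has level $\alpha$ if its rejection probability is at most $\alpha$ throughout $\mathcal H$. For example, one may test each model at level $\alpha$, by any method, and reject $\mathcal H$ when all of them are rejected.

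Suppose that $I$ and $p>0$ are fixed, $Y\sim Mult(N,p)$ and $N\to\infty$. A model not containing $p$ is at a positive distance from it, so its statistic tends to infinity. Hence $B^*(Y)\to\infty$ if $\mathcal H$ is false. If $p$ belongs to exactly one of the models, that model is selected with probability tending to one, and $B^*(Y)$ is asymptotically $\chi^2_K$ by the theorem of Klimova and Rudas. The question is how large $N$ must be for these limits to be relevant.

The first lemma allows the results to be transferred to the Pearson statistic, whenever the MLE exists.

**Lemma 3.1.** For $y\ge0$ and $\lambda>0$,
$$
2\sum_i(\sqrt{y_i}-\sqrt{\lambda_i})^2\le B(y,\lambda)\le2X^2(y,\lambda).
$$
If $y$ has integer entries and $B(y,\lambda)\le1$, then also $X^2(y,\lambda)\le4B(y,\lambda)$.

The second lemma turns an approximation into a statement about tests.

**Lemma 3.2.** Let $p$ be a probability vector, and let $\mathbf A$ be a design with the overall effect and $K$ degrees of freedom. Suppose that $\log\lambda\in V(\mathbf A)$ and $B(p,\lambda)\le\beta$. Then, under either sampling scheme:

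(i) $B^*(y)\le N\beta$ if $y=Np$ is the observed table;

(ii) every test of $\mathcal H$ of level $\alpha$ rejects with probability at most $\alpha+\frac12\sqrt{N\beta}$ when the expected frequencies are $Np$.

## 4 Approximation by spans of 0–1 vectors

From now on, $\|\cdot\|$ is the maximum norm, $\langle t\rangle$ is the distance from $t$ to the nearest integer, and $e_j$ is the $j$th unit vector. For $x\in\mathbb R^n$ and $1\le k\le n$, let $\rho_k(x)$ be the smallest distance in this norm from $x$ to the span of at most $n-k$ vectors with entries 0 and 1.

The quantity $\rho_k(x)$ is nondecreasing in $k$, and $\rho_k(tx)=|t|\rho_k(x)$. Any bound on $\rho_k$ for a subvector of $x$ also holds for $x$, because each remaining coordinate may be given its own unit vector. For $j\ge1$, the subset sums of $-1,2^{-1},\dots,2^{1-j}$ approximate every point of $[-1,1]$ to within $2^{1-j}$. Therefore
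$$
\rho_k(x)\le2^{1-(n-k)}\|x\|. \tag{1}
$$

To pass to designs, let $x\in\mathbb R^I$, fix a cell $i_0$, and put $\tilde x=(x_i-x_{i_0})_{i\ne i_0}$. Take at most $J-1$ vectors attaining $\rho_K(\tilde x)$ and extend them by a zero in cell $i_0$. Add $\mathbf 1$, and then add unit vectors until the span has dimension $J$. A basis chosen from these vectors is a design $\mathbf A$ with the overall effect and $K$ degrees of freedom, and
$$
\operatorname{dist}(x,V(\mathbf A))\le\rho_K(\tilde x). \tag{2}
$$

Two constructions improve on (1). The first saves one vector in each of several blocks of coordinates. For $\ell\ge1$, let $d\in\mathbb Z^{3\ell}$ have the entries $2^l,-2^l,-2^l$ for $l=0,\dots,\ell-1$, and let
$$
\mathcal R=[-2(2^\ell-1),\,2^\ell-1].
$$

**Lemma 4.1.** Let $k_0\ge0$ and $x=(u,z_1,\dots,z_{k+k_0})$, where $u\in\mathbb R^m$ and $z_h\in\mathbb R^{3\ell}$, and put $\tau_h=d'z_h$. Suppose that $u=\sum_{j=1}^{m+k_0}\theta_jv_j$ with 0–1 vectors $v_j$, some of which may be zero. Suppose also that there are integers $c_{hj}\in\mathcal R$ such that
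$$
\Big|\tau_h-\sum_jc_{hj}\theta_j\Big|\le\varepsilon\quad\text{for all }h.
$$
Then $\rho_k(x)\le\varepsilon$.

The second construction starts from linear constraints which $x$ almost satisfies. The difficulty is to ensure that their kernel is spanned by 0–1 vectors. For a positive integer $M$, call an integer matrix $\mathbf D$ with $k$ rows *$M$-complete* if its entries are at most $M$ in absolute value and every $y\in\mathbb Z^k$ with $\|y\|\le M$ equals $\mathbf Dv$ for some 0–1 vector $v$.

**Lemma 4.2.** Let $\mathbf D=(\mathbf D_1,\mathbf D_2,\mathbf D_3)$, where each block is $M$-complete with $k$ rows. Then the kernel of $\mathbf D$ is spanned by 0–1 vectors, and $\rho_k(x)\le k\|\mathbf Dx\|$ for every $x$.

The next lemma provides a large lattice of approximate constraints for an arbitrary vector. It is used to prove the lemma after it, which finds a complete matrix with rows built from such lattices.

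**Lemma 4.3.** Let $r\ge1$ and $Q\ge8r$ be integers, and let $u\in[-2,2]^{3r}$. There is a $3r\times r$ integer matrix $\mathbf G$, with entries at most $rQ$ in absolute value and of rank $r$ modulo every prime, such that
$$
|u'f|\le Q^{-r}\|f\|
$$
for every $f$ in its column space.

**Lemma 4.4.** Let $k,r,s$ be positive integers with $Q=2^s\ge8r$ and $r\ge18ks$. For every $x\in[-1,1]^{12r}$, there is a $Q^{16}$-complete $k\times12r$ matrix $\mathbf D$ with $\|\mathbf Dx\|\le2Q^{16-r}$.

The approximation theorem can now be proved.

**Theorem 4.5.** There are absolute constants $c_0,C_0>0$ such that, for all $1\le k\le n$ and all $x\in[-1,1]^n$,
$$
\rho_k(x)\le C_0\,2^{-c_0n(n-k)/k}.
$$

*Proof.* Since $\rho_k(x)\le1$, it may be assumed that $n$ is large. For $k\ge n/12$, the result follows from (1). For smaller $k$, it will be shown that $\rho_k(x)=O(2^{-c_0n^2/k})$. Three ranges are treated separately.

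*First range: $k\le n/(1296\log_2n)$.* Let $r=\lfloor n/36\rfloor$, $s=\lfloor n/(648k)\rfloor$ and $Q=2^s$. Then $r\ge18ks$ and $s\ge n/(1296k)\ge\log_2n$, so that $Q\ge8r$. Apply Lemma 4.4 to three disjoint groups of $12r$ coordinates. By Lemma 4.2,
$$
\rho_k(x)\le6kQ^{16-r}\le2^{-s(r-17)},
$$
which has the required form.

*Second range: $n/\log_2n\le k\le n/12$.* Lemma 4.1 will be applied with $k_0=k$. The surplus parameters serve to make the integer combinations of the $\theta_j$ dense, whatever the value of $u$.

Choose $w$ so that $w+1$ is a power of two and $\sqrt n\le w+1<2\sqrt n$. Put
$$
t=\lfloor n/(6w)\rfloor,\qquad m=3tw,\qquad\ell=\lfloor n/(12k)\rfloor .
$$
Then $m+6k\ell\le n$, so $x$ has a subvector $(u,z_1,\dots,z_{2k})$ as in Lemma 4.1. Moreover, $2^{\ell+4}\le16n^{1/12}\le w+1$.

Let $\mathbf H$ be the symmetric $w\times w$ matrix whose entries are the inner products, modulo 2, of the nonzero binary vectors of length $\log_2(w+1)$. As a real 0–1 matrix, it satisfies $\mathbf H^2=\frac{w+1}{4}(\mathbf I+\mathbf 1\mathbf 1')$. Hence, in the spectral norm,
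$$
\|\mathbf H^{-3}\|_2\le8(w+1)^{-3/2}\le2^{-\ell-1}(w+1)^{-1/2}. \tag{3}
$$

Split $u$ into $u_1,\dots,u_{3t}\in\mathbb R^w$. For $\vartheta_0\in[0,1]^w$, define $\vartheta_1,\dots,\vartheta_{3t}\in\mathbb R^w$ successively by
$$
u_i=\vartheta_i+\mathbf H\vartheta_{i-1}. \tag{4}
$$
These equations express $u$ as a combination of $m+w$ vectors with entries 0 and 1, the coefficients being the components of $\vartheta_0,\dots,\vartheta_{3t}$. By induction, $\|\vartheta_i\|\le(w+1)^i$.

For $a=(a_1,\dots,a_t)$ with $a_i\in\{0,\dots,2^\ell-1\}^w$, let
$$
\sigma(a)=\sum_{i=1}^ta_i'\vartheta_{3i}.
$$
There are $P=2^{\ell tw}$ choices of $a$. As a function of $\vartheta_0$, the sum $\sigma(a)$ is affine, with the integer gradient $g(a)=\sum_i(-\mathbf H)^{3i}a_i$.

These gradients are distinct. Indeed, suppose that $g(a)=g(\tilde a)$, and let $i$ be the largest index with $a_i\ne\tilde a_i$. Multiplying by $(-\mathbf H)^{-3i}$ and using (3) gives the contradiction
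$$
1\le\|a_i-\tilde a_i\|_2\le2^\ell\sqrt w\sum_{j\ge1}\|\mathbf H^{-3}\|_2^{\,j}<1 .
$$

Let $\vartheta_0$ be uniformly distributed, and put $S_\xi=P^{-1}\sum_a\exp(2\pi\mathrm i\,\xi\sigma(a))$. Because the gradients are distinct, $\mathbb E|S_\xi|^2=1/P$ for every integer $\xi\ge1$. By the Erdős–Turán inequality (Kuipers and Niederreiter, 1974, Chapter 2), the proportion of the points $\sigma(a)$ modulo 1 in any interval differs from its length by at most an absolute constant times
$$
\frac1P+\sum_{\xi=1}^P\frac{|S_\xi|}{\xi}.
$$
This expression has expectation $O(P^{-1/3})$. Fix a $\vartheta_0$ for which it is $O(P^{-1/3})$. For every $h$, there are then an $a^{(h)}$ and an integer $b_h$ with
$$
|\tau_h-\sigma(a^{(h)})-b_h|=O(P^{-1/3}).
$$

Since $|\tau_h|\le3\cdot2^\ell$ and $|\sigma(a)|\le tw2^\ell(w+1)^{3t}$, one has $|b_h|<2^\nu$ for some $\nu=O(\sqrt n\log n)$. Add to the representation (4) the $2\nu$ coefficients $\pm1,\pm2,\dots,\pm2^{\nu-1}$, each attached to the zero vector. Every $b_h$ is a subset sum of these.

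The number of vectors is now $m+w+2\nu\le m+k$, and it is raised to $m+k$ by adding zero terms. Lemma 4.1 gives $\rho_k(x)=O(P^{-1/3})$. Finally, $\ell\ge n/(24k)$ and $tw\ge n/7$, so $P^{-1/3}\le2^{-n^2/(504k)}$.

*Third range: $n/(1296\log_2n)<k<n/\log_2n$.* Here $k_1=\lceil n/\log_2n\rceil$ belongs to the second range, and $k\le k_1\le2592k$. The result follows from $\rho_k(x)\le\rho_{k_1}(x)$. ∎

For $k=1$, the theorem has an exact counterpart for subset sum representations.

**Corollary 4.6.** There is an absolute constant $c_1>0$ such that, for large $n$, any $n$ positive integers not exceeding $2^{c_1n^2}$ are subset sums of a common list of $n-1$ real numbers. This is false with $2^{n^2}$ in place of $2^{c_1n^2}$.

*Proof.* The integers have such a representation exactly when their vector $x$ lies on a hyperplane spanned by 0–1 vectors. Cofactors give such a hyperplane an integer normal $g$ with $\sum_i|g_i|\le n!$. For the nearest hyperplane, Theorem 4.5 yields
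$$
|g'x|\le n!\,C_0\|x\|\,2^{-c_0n(n-1)}.
$$
With $c_1=c_0/2$ and $n$ large, this is less than 1, and thus $g'x=0$.

Conversely, there are at most $2^{n(n-1)}$ such hyperplanes, and each contains at most $T^{n-1}$ points of $\{1,\dots,T\}^n$. They cannot cover this set when $T=2^{n^2}$. ∎

## 5 A lower bound on the sample size

The main result holds for both probabilities and intensities, and zero cells are allowed.

**Theorem 5.1.** There are absolute constants $c,C>0$ such that the following holds whenever $L=IJ/K\ge C\log I$.

(i) For every probability vector $p$, some relational model with the overall effect and $K$ degrees of freedom contains a distribution $\tilde p$ with $B(p,\tilde p)\le2^{-cL}$.

(ii) Every table $y$ with total $N\ge1$ satisfies $B^*(y)\le N2^{-cL}$.

(iii) Every test of $\mathcal H$ of level $\alpha$ has power at most $\alpha+\frac12(N2^{-cL})^{1/2}$ against every alternative with sample size, or expected sample size, $N$.

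*Proof.* Taking $C$ large makes $L$ as large as needed. In particular, $J\ge2$, because $J=1$ gives $L\le2$. Hence $(I-1)(J-1)/K\ge L/4$.

Let $\bar p_i=\max(p_i,2^{-L}/I)$. Any two components of $\log\bar p$ differ by at most $L\log2+\log I\le2L$. By (2) and Theorem 4.5, a model with the overall effect and $K$ degrees of freedom contains intensities $\lambda$ with
$$
\|\log\lambda-\log\bar p\|\le\gamma,\qquad\text{where }\gamma=2LC_02^{-c_0L/4}\le1 .
$$

If $p_i=\bar p_i$, cell $i$ contributes $2p_i(e^t-1-t)$ to $B(p,\lambda)$, for some $|t|\le\gamma$. This is at most $2p_i\gamma^2$. Otherwise $\log(p_i/\lambda_i)\le1$, and the contribution is at most $2\lambda_i\le6\cdot2^{-L}/I$. Thus, with $c=\min(c_0,1)/4$ and $L$ large,
$$
B(p,\lambda)\le2\gamma^2+6\cdot2^{-L}\le2^{-cL}.
$$
Normalizing $\lambda$ does not increase the divergence, as shown in the proof of Lemma 3.2. This proves (i). Parts (ii) and (iii) follow from that lemma, with $p=y/N$ in the case of (ii). ∎

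The $\chi^2_K$ limit of $B^*$ described in Section 3 is therefore not approached while $N=o(2^{cL})$. Throughout this range, $B^*$ tends to zero uniformly over all data. If the counts are positive, the MLE exists, and by Lemma 3.1 the Pearson statistic of the selected model also tends to zero.

## 6 Accuracy of the lower bound

In this section, $x_1,\dots,x_I$ are independent and uniform on $[0,1]$, and $p_i=e^{x_i}/\sum_je^{x_j}$. Given $p$, the data $Y$ are either $Mult(N,p)$ or $Pois(Np)$. The average power of a test is its rejection probability averaged over $x$.

One more lemma is needed. For a prime $q$, call a $k\times m$ matrix $\mathbf M$ with entries in $\{0,\dots,q-1\}$ *good* if the 0–1 solutions of $\mathbf Mv\equiv0\pmod q$ span $\mathbb R^m$.

**Lemma 6.1.** The proportion of matrices that are not good is at most $16m^2q^k2^{-m}$.

**Theorem 6.2.** Let $I\to\infty$, with $J$ and $N$ depending on $I$. Under either sampling scheme:

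(i) If $N\ge I^84^L$, the test which rejects $\mathcal H$ when $B^*(Y)>I^2$ has level $2/I$, and its average power tends to 1.

(ii) Let $0<\delta<1$ be fixed and $N\le4^{(1-\delta)L}$. Suppose that either $K=o(I/\log I)$, or $J\to\infty$ and $J=o(I)$. Then every test of $\mathcal H$ of level $\alpha$ has average power at most $\alpha+o(1)$.

*Proof.* (i) Under $\mathcal H$, Lemma 3.1 gives $B^*(Y)\le2X^2(Y,\mathbb EY)$, and the right side has expectation at most $2I$. The level follows from Markov's inequality.

Under the alternative,
$$
\mathbb E\sum_i(\sqrt{Y_i}-\sqrt{Np_i})^2\le\mathbb EX^2(Y,Np)\le I,
$$
so the sum is at most $I^2$ with probability tending to 1. Suppose that this holds and that $B^*(Y)\le I^2$. By Lemma 3.1, some model allows expected frequencies $\lambda$ with $|\sqrt{\lambda_i}-\sqrt{Np_i}|\le2I$ for all $i$. Since $p_i\ge1/(eI)$, it follows for large $I$ that
$$
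\operatorname{dist}(\log p+b\mathbf 1,\,V(\mathbf A))\le\varepsilon,\qquad\varepsilon=16I^{3/2}N^{-1/2}, \tag{5}
$$
for some $\mathbf A$. Here $b=\log N$ for intensities and $b=0$ for probabilities.

The probability of (5) is bounded next for a fixed $\mathbf A$. The vector $f=\mathbf A'\mathbf 1$ belongs to $V(\mathbf A)$ and has entries in $[1,J]$. Let $t$ be uniform on $[0,1/J]$ and independent of $x$, and put
$$
s=\log\sum_ie^{x_i},\qquad z=\log p+tf=x-s\mathbf 1+tf .
$$
Replacing $\log p$ by $z$ does not change the event (5).

The map $(x,t)\mapsto(z,s)$ is injective, because $\sum_ie^{z_i-tf_i}=1$ determines $t$. Its Jacobian is
$$
\det\begin{pmatrix}\mathbf I-\mathbf 1p'&f\\p'&0\end{pmatrix}=-p'f,
$$
which is at least 1 in absolute value. As $s$ ranges over an interval of length 1, the density of $z$ is at most $J$. It is supported in a cube of side 3.

Choose $J$ columns of $\mathbf A$ with the largest absolute determinant. By Cramer's rule, every other column is a combination of these with coefficients in $[-1,1]$. Given the corresponding $J$ coordinates of $z$, the event (5) therefore confines each of the other $K$ coordinates to an interval of length $2(J+1)\varepsilon\le2I\varepsilon$. Its probability is at most $J3^J(2I\varepsilon)^K$.

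There are at most $2^{IJ}/J!$ design spaces, and $J3^J/J!\le14$. Hence the probability that (5) holds for some design is at most
$$
14\,(2^L\cdot2I\varepsilon)^K\le14\,(32I^{-3/2})^K\to0 .
$$

(ii) It suffices to show that, with probability tending to 1, the vector $x$ is within $\gamma=2^{-(1-\delta/2)L}$ of a design space with the overall effect and $K$ degrees of freedom. Indeed, the same then holds for $\log p$. As in Section 5, this gives $B(p,\lambda)\le2\gamma^2$ for some $\lambda$ in the model, and Lemma 3.2 applies, with $N\gamma^2\to0$.

If $J\to\infty$ and $J=o(I)$, then $L=(1+o(1))J$, and the claim follows from (1) and (2).

Suppose now that $K=o(I/\log I)$, and write $n=I-1$ and $k=K$. Condition on the positions and values of the smallest and largest $x_i$. Subtract the smallest value, omit its cell, and divide by the range, which is at most 1. The resulting vector $\tilde x\in\mathbb R^n$ has one coordinate equal to 1, and the others are independent and uniform on $[0,1]$. By (2), it is enough to bound $\rho_k(\tilde x)$.

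Let $\ell=\lceil3\log_2n\rceil$ and $m=n-3k\ell=(1-o(1))n$. Write $\tilde x=(u,z_1,\dots,z_k)$ as in Lemma 4.1, with $k_0=0$ and $u_1=1$. The $\tau_h=d'z_h$ are independent of each other and of $u$, and they are uniform modulo 1. Each takes values in $\mathcal R$ and has density at most $2^{1-\ell}$. Hence, with probability at least $1-4k/n^2$, none of them is within $m+1$ of an endpoint of $\mathcal R$.

By Bertrand's postulate, choose a prime $q$ with
$$
\tfrac12\,2^{(1-\delta/3)m/k}\le q\le2^{(1-\delta/3)m/k}.
$$
Put $\varepsilon=n^2q^{-m}$, so that $q\varepsilon<1/2$ for large $n$, and let
$$
\mathcal S_h=\{a\in\{0,\dots,q-1\}^m:\ \langle a'u/q-\tau_h\rangle\le\varepsilon\}.
$$
Given $a_2,\dots,a_m$, exactly one value of $a_1$ yields an element of $\mathcal S_h$ if
$$
\Big\langle\sum_{i\ge2}a_iu_i-q\tau_h\Big\rangle\le q\varepsilon,
$$
and none does otherwise. These $q^{m-1}$ events have probability $2q\varepsilon$ each. They are pairwise independent, because the integer vectors $(a_2,\dots,a_m,-q)$ are pairwise linearly independent. Thus $|\mathcal S_h|$ has mean $2n^2$ and variance at most $2n^2$. With probability at least $1-2k/n^2$, every $\mathcal S_h$ has at least $n^2$ elements.

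Regard the elements of $\mathcal S_1\times\dots\times\mathcal S_k$ as $k\times m$ matrices. A fixed matrix belongs to this product with probability $(2\varepsilon)^k$. By Lemma 6.1, the expected number of its members that are not good is at most
$$
16m^2q^k2^{-m}(2n^2)^k\le16m^22^{k-\delta m/3}\,n^{2k}=o(n^{2k}).
$$
So, with probability tending to 1, the product contains a good matrix. Denote its rows by $a^{(h)}$.

Let $v_1,\dots,v_m$ be a basis of $\mathbb R^m$ consisting of 0–1 solutions of the corresponding congruences, and write $u=\sum_j\theta_jv_j$. Choose integers $b_h$ with $|\tau_h-u'a^{(h)}/q-b_h|\le\varepsilon$. Since $u_1=1$,
$$
u'a^{(h)}/q+b_h=\sum_jc_{hj}\theta_j,\qquad c_{hj}=v_j'a^{(h)}/q+b_hv_{j1}\in\mathbb Z .
$$
Both $u'a^{(h)}/q$ and $v_j'a^{(h)}/q$ lie in $[0,m]$. Hence $c_{hj}$ either lies in $[0,m]$ or is within $m+1$ of $\tau_h$, and in both cases $c_{hj}\in\mathcal R$. Lemma 4.1 gives
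$$
\rho_k(\tilde x)\le n^2q^{-m}=2^{-(1-\delta/3-o(1))L},
$$
which is at most $\gamma$ for large $I$. ∎

Part (i) shows that the order $L$ of the exponent in Theorem 5.1 is the best possible. The two parts together locate the threshold for log-uniform parameters at
$$
N=4^{(1+o(1))IJ/K}
$$
when $K=o(I/\log I)$, and also when $J=o(I)$ and $J/\log I\to\infty$. The exact constant for the remaining values of $K$, and the best constant $c$ in Theorem 5.1, are not determined here.

## Appendix

**Proof of Lemma 3.1**

It is enough to consider one cell, with contribution $b=2\{y\log(y/\lambda)-y+\lambda\}$. The case $y=0$ is immediate. For $y>0$, the first two inequalities follow from
$$
2(1-\sqrt{\lambda/y})\le\log(y/\lambda)\le y/\lambda-1 .
$$
Taylor's formula in $y$ gives $b\ge(y-\lambda)^2/\max(y,\lambda)$. If $y\ge1$ and $\lambda<y/4$, then $b>2y(\log4-3/4)>1$. So $b\le1$ forces $\max(y,\lambda)\le4\lambda$, which proves the last statement. ∎

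**Proof of Lemma 3.2**

The function $t\mapsto B(p,t\lambda)$ is minimized at $t=1/\mathbf 1'\lambda$. Hence $\tilde p=\lambda/\mathbf 1'\lambda$ satisfies $B(p,\tilde p)\le\beta$. Because of the overall effect, $\tilde p$ is in the model for probabilities and $N\tilde p$ is in the model for intensities. As $B(Np,N\tilde p)\le N\beta$, part (i) follows.

Under either scheme, the Kullback–Leibler divergence between the sampling distributions with means $Np$ and $N\tilde p$ equals $NB(p,\tilde p)/2$. By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt{N\beta}$, and this gives (ii). ∎

**Proof of Lemma 4.1**

Two properties of $d$ are used. First, every integer in $\mathcal R$ is a subset sum of its entries. For a nonnegative integer this is binary expansion, and a negative one is a sum of two integers in $[-(2^\ell-1),0]$.

Second, $d^\perp$ is spanned by 0–1 vectors. The subsets $\{2^l,-2^l\}$, with either copy of $-2^l$, and $\{2^{l+1},-2^l,-2^l\}$ have sum zero. A vector orthogonal to all their indicators is determined by its entry at the position of 1, and so it is proportional to $d$.

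Extend each $v_j$ to a 0–1 vector $\bar v_j$ whose part in block $h$ has inner product $c_{hj}$ with $d$. The remainder $x-\sum_j\theta_j\bar v_j$ vanishes on the first $m$ coordinates. In each block, its inner product with $d$ is at most $\varepsilon$ in absolute value. Changing the coordinate where $d$ equals 1 by at most $\varepsilon$ moves that block into $d^\perp$. Hence $x$ is within $\varepsilon$ of the span of
$$
m+k_0+(k+k_0)(3\ell-1)
$$
vectors with entries 0 and 1. This number is $k$ less than the length of $x$. ∎

**Proof of Lemma 4.2**

Let $W$ be the span of the 0–1 vectors in the kernel of $\mathbf D$, and let $[v]$ denote the class of $v$ modulo $W$. Let $\mathcal Y=\{y\in\mathbb Z^k:\|y\|\le M\}$. For $y\in\mathcal Y$ and $a=1,2,3$, choose a 0–1 vector $v_a(y)$, supported in block $a$, with $\mathbf Dv_a(y)=y$. Take $v_a(0)=0$.

The blocks are disjoint, so for $y_1,y_2,y_3\in\mathcal Y$ with sum zero,
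$$
[v_1(y_1)]+[v_2(y_2)]+[v_3(y_3)]=0 .
$$
In particular, $[v_a(y)]=-[v_b(-y)]$ for $a\ne b$. Comparing any two blocks through the third shows that $\Psi(y)=[v_a(y)]$ does not depend on $a$. It follows that $\Psi(-y)=-\Psi(y)$, and that $\Psi(y+\tilde y)=\Psi(y)+\Psi(\tilde y)$ whenever all three arguments are in $\mathcal Y$. Moving from $0$ to $y$ by unit steps gives $\Psi(y)=\sum_hy_h\Psi(e_h)$.

If coordinate $j$ is outside block $b$, then $e_j+v_b(-\mathbf De_j)$ is a 0–1 vector in the kernel. Thus $[e_j]=\Psi(\mathbf De_j)$ for every $j$, and the quotient by $W$ is spanned by the $k$ classes $\Psi(e_h)$. Since $\mathbf D$ has rank $k$, the space $W$ is the whole kernel.

Finally, $x-\sum_h(\mathbf Dx)_hv_1(e_h)$ belongs to $W$ and is within $k\|\mathbf Dx\|$ of $x$. ∎

**Proof of Lemma 4.3**

Take any $2r+1$ coordinates of $u$. Their $(Q+1)^{2r+1}$ combinations with coefficients in $\{0,\dots,Q\}$ lie in an interval of length $6rQ$. Subtracting the two closest gives a nonzero integer vector $g$, supported on these coordinates, with
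$$
\|g\|\le Q,\qquad|u'g|\le6rQ^{-2r}.
$$
Discard a coordinate where $g$ is nonzero, and repeat. This yields $r$ such vectors $g_1,\dots,g_r$ and coordinates $i_1,\dots,i_r$, where $g_j$ is nonzero at $i_j$ and zero at $i_1,\dots,i_{j-1}$. In particular, the $g_j$ are linearly independent.

Let $f=\sum_js_jg_j$. Coordinate $i_j$ shows that $|s_j|\le\|f\|+Q\sum_{l<j}|s_l|$. By induction, $\sum_j|s_j|\le(Q+1)^r\|f\|/Q$. Therefore
$$
|u'f|\le\frac{6r}{Q}\Big(1+\frac1Q\Big)^rQ^{-r}\|f\|\le\tfrac34e^{1/8}Q^{-r}\|f\|\le Q^{-r}\|f\| .
$$

Consider the lattice of all integer points in the span of the $g_j$. By the Hermite normal form, it has a basis whose members are combinations of the $g_j$ with coefficients in $[0,1]$ (Cassels, 1959, Chapter I). Let these be the columns of $\mathbf G$. Their entries are at most $rQ$ in absolute value.

If $q$ is a prime and $\mathbf Gt\equiv0\pmod q$ for an integer vector $t$, then $\mathbf Gt/q$ is in the lattice, so $t\equiv0\pmod q$. Thus $\mathbf G$ has rank $r$ modulo $q$. ∎

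**Proof of Lemma 4.4**

Let $M=Q^{16}$, and split $x$ into four parts $x^1,\dots,x^4$ of length $3r$. Let $\mathbf G_1$ and $\mathbf G_2$ be given by Lemma 4.3 for $x^1-x^2$ and $x^3-x^4$. The matrix will be
$$
\mathbf D=(\mathbf F_1,-\mathbf F_1,\mathbf F_2,-\mathbf F_2),
$$
where the rows of $\mathbf F_a$ are integer combinations of the columns of $\mathbf G_a$, with entries at most $M$ in absolute value. Lemma 4.3 then gives $\|\mathbf Dx\|\le2MQ^{-r}$, as required.

Completeness follows from two properties:

(a) every integer vector $y$ with $\|y\|\le2Q^4$ equals $\mathbf F_1t$ for some $t\in\{-1,0,1\}^{3r}$;

(b) every integer vector $y$ with $\|y\|\le M$ is within $2Q^4$ of $\mathbf F_2t$ for some $t\in\{-1,0,1\}^{3r}$.

*Construction of $\mathbf F_1$.* Let $\mathbf F_1=(\mathbf G_1\mathbf T)'$, where $\mathbf T$ is an $r\times k$ matrix of independent binomial variables with parameters $Q^{13}$ and $1/2$. The entries of $\mathbf F_1$ are at most $r^2Q^{14}\le M$ in absolute value.

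Let $v$ and $\tilde v$ be independent and uniform on $\{0,1\}^{3r}$. For fixed $\mathbf T$ and $y\in\mathbb Z^k$, Fourier inversion gives
$$
\mu(y):=\mathbb P(\mathbf F_1(v-\tilde v)=y)=\int_{[-1/2,1/2]^k}\varphi(\xi)\cos(2\pi\xi'y)\,d\xi,
$$
where $\varphi(\xi)=|\mathbb E\exp(2\pi\mathrm i\,\xi'\mathbf F_1v)|^2\ge0$.

Put $\eta=Q^{-6}$. It is shown first that
$$
\mathbb E_{\mathbf T}\,\varphi(\xi)\le2^{1-r}\qquad\text{if }\eta\le\|\xi\|\le1/2 . \tag{6}
$$
Choose $h$ with $|\xi_h|\ge\eta$, and let $z=\mathbf G_1'(v-\tilde v)$. Then $\|z\|\le3r^2Q\le Q^3$. Averaging over $\mathbf T$ first,
$$
\mathbb E_{\mathbf T}\,\varphi(\xi)\le\mathbb E_{v,\tilde v}\prod_{i=1}^r|\cos(\pi\xi_hz_i)|^{Q^{13}}.
$$
If $\langle\xi_hz_i\rangle\ge\eta$ for some $i$, the product is at most $\exp(-\eta^2Q^{13})=e^{-Q}\le2^{-r}$. Otherwise, all the $z_i$ belong to
$$
\mathcal Z=\{j\in\mathbb Z:\ |j|\le Q^3,\ \langle\xi_hj\rangle<\eta\}.
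$$

Some prime divides every element of $\mathcal Z$. This is trivial if $\mathcal Z=\{0\}$. Otherwise, let $j,\tilde j\in\mathcal Z$ be nonzero, and let $a,\tilde a$ be the integers nearest to $\xi_hj$ and $\xi_h\tilde j$. Then $|a\tilde j-\tilde aj|<2Q^3\eta<1$, so the fraction $a/j$ is the same for all nonzero $j\in\mathcal Z$. It is not an integer, since $|\xi_h-a/j|<\eta\le\langle\xi_h\rangle$. Any prime factor of its reduced denominator has the stated property.

Modulo this prime, some $r$ rows of $\mathbf G_1$ form an invertible matrix. Given $\tilde v$ and the other coordinates of $v$, at most one choice of the corresponding $r$ coordinates makes $z\equiv0$. So the probability that all the $z_i$ are in $\mathcal Z$ is at most $2^{-r}$, and (6) follows.

By (6), one can fix $\mathbf T$ so that the integral of $\varphi$ over $\eta\le\|\xi\|\le1/2$ is at most $2^{1-r}$. The vector $\mathbf F_1v$ takes at most $(3rM+1)^k\le Q^{17k}$ values. By the Cauchy–Schwarz inequality, and since $r\ge18ks\ge17ks+3$,
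$$
\mu(0)\ge Q^{-17k}\ge2^{3-r}.
$$
If $\|y\|\le2Q^4$ and $\|\xi\|<\eta$, then $|\xi'y|\le2kQ^{-2}\le1/6$, and so $\cos(2\pi\xi'y)\ge1/2$. Consequently
$$
\mu(y)\ge\tfrac12\big(\mu(0)-2^{1-r}\big)-2^{1-r}>0,
$$
which proves (a).

*Construction of $\mathbf F_2$.* Let $\mathbf G_0$ consist of $r$ rows of $\mathbf G_2$ with the largest absolute determinant. The matrix $\mathbf G_2\mathbf G_0^{-1}$ has the identity in these rows, and by Cramer's rule all its entries are in $[-1,1]$. Label $12ks\le r$ of these rows by the pairs $(h,l)$, where $1\le h\le k$ and $0\le l<12s$. Let $g_{hl}$ be the column of $\mathbf G_2\mathbf G_0^{-1}$ which has its identity entry in row $(h,l)$, and put
$$
f_h=Q^4\sum_{l=0}^{12s-1}2^lg_{hl}.
$$
Then $\|f_h\|\le M-Q^4$. The entry of $f_h$ at $(h,l)$ is $2^lQ^4$, and its entries at $(\tilde h,l)$ vanish for $\tilde h\ne h$.

Express $f_h$ in terms of the columns of $\mathbf G_2$, and round the coefficients to integers. This changes each entry by at most $r^2Q/2\le Q^3$. The rounded vectors have entries at most $M$ in absolute value, and they are taken as the rows of $\mathbf F_2$.

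Given $\|y\|\le M$, choose integers $j_h$ with $|j_h|<Q^{12}$ and $|y_h-Q^4j_h|\le Q^4$. Let $t$ have at $(h,l)$ the $l$th binary digit of $|j_h|$, multiplied by the sign of $j_h$, and let it vanish elsewhere. Then
$$
\|y-\mathbf F_2t\|\le Q^4+rQ^3\le2Q^4,
$$
which proves (b). ∎

**Proof of Lemma 6.1**

Let $\mathbf M$ be uniformly distributed. Two distinct nonzero 0–1 vectors are linearly independent modulo $q$. Hence the events $\mathbf Mv\equiv0$, for $v\ne0$, are pairwise independent, and each has probability $q^{-k}$. Let
$$
\boldsymbol\Sigma=q^k2^{-m}\sum_{v\in\{0,1\}^m:\ \mathbf Mv\equiv0}vv' .
$$
Its expectation is $(\mathbf I+\mathbf 1\mathbf 1')/4$, and each entry has variance at most $q^k2^{-m}$. If $\mathbf M$ is not good, then $\boldsymbol\Sigma$ is singular, so its Frobenius distance from its expectation is at least $1/4$. Markov's inequality for the squared distance gives the result. ∎
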